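# SUBMODULAR SET FUNCTIONS AND MATROIDS: ONE ALGORITHM AND A TIGHT ROBUST BOUND FOR EVERY MINOR-CLOSED CONE OF NONDECREASING FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Consider the maximization of a nondecreasing submodular set function, given by a value oracle, over a matroid of rank $K$. The best attainable fraction of the optimum is known for certain classes of functions. It is $1$ for additive functions and $1-\alpha/e$ for functions of total curvature $\alpha$. Here we treat at once all classes closed under nonnegative linear combinations and minors. We study *robust* guarantees. These must also hold for every nondecreasing submodular function which agrees with a member of the class, up to a small fraction of the optimum value, on all sets of size at most a large multiple of $K$. We show that one randomized polynomial algorithm, which is not told the class, comes arbitrarily close to the best robust guarantee for every such class. This guarantee equals the best constant in a family of first-order inequalities. Any better robust guarantee requires exponentially many function evaluations, even on direct sums of uniform matroids.

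## 1. Introduction

This paper concerns the problem

$$Z^*=\max\{Z(S): S\in X\},\tag{1.1}$$

where $X$ is a matroid of rank $K$ on a set $N$ of $n$ elements. Throughout, set functions are nondecreasing and submodular and vanish on $\emptyset$. Both $Z$ and $X$ are given by oracles, and running time counts oracle calls and arithmetic operations. An algorithm *guarantees* $\beta$ on a family of instances if, on each of them, it returns an independent set of expected value at least $\beta Z^*$.

Write $\varrho_j(S)=Z(S\cup\{j\})-Z(S)$. The *total curvature* of $Z$ is the least $\alpha\ge0$ such that $\varrho_j(N-\{j\})\ge(1-\alpha)\varrho_j(\emptyset)$ for all $j$. What can be guaranteed depends on the class from which $Z$ is drawn.

**(1.2)** For additive functions the greedy algorithm is optimal, by the Rado–Edmonds theorem [5].

**(1.3)** For arbitrary functions one can guarantee $1-1/e$ [3], and no larger constant with polynomially many evaluations [11].

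**(1.4)** For total curvature $\alpha$, Conforti and Cornuéjols [4] proved that the greedy algorithm guarantees $1/(1+\alpha)$. Sviridenko, Vondrák and Ward [16] showed that the tight bound for polynomial algorithms is $1-\alpha/e$.

Conforti and Cornuéjols introduced curvature in order to bring separate bounds under one theorem. But bounded curvature is only one assumption among many, and other assumptions have needed their own algorithms and their own worst-case examples. We ask for the tight bound, and an algorithm attaining it, for an arbitrary class.

Let $Z$ be defined on $N$, let $A\subseteq N$, and let $\iota$ be an injection from a subset of $N-A$ into a finite set $V$. The function

$$S\mapsto Z(A\cup\iota^{-1}(S))-Z(A),\qquad S\subseteq V,$$

is a *minor* of $Z$. Thus elements may be contracted, deleted or renamed, and null elements may be added. A nonempty class $\mathcal C$ is *closed* if it contains the minors of its members and the nonnegative linear combinations of members with a common ground set. The classes in (1.2)–(1.4) are closed. So are the cones generated by coverage functions, by matroid rank functions, by entropy functions, and by functions of at most $d$ variables.

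An instance $(Z,X)$ is *$\delta$-close* to $\mathcal C$ if some $Z_0\in\mathcal C$ satisfies

$$|Z(S)-Z_0(S)|\le\delta Z^*\qquad\text{whenever } |S|\le K/\delta .$$

This holds for all $\delta>0$ when $Z\in\mathcal C$.

**Theorem 1.1.** *For every $0<\varepsilon<1$ there are $\delta(\varepsilon)>0$ and a randomized polynomial algorithm $A_\varepsilon$, making $O_\varepsilon(n^3)$ evaluations of $Z$, with the following property. Let $\mathcal C$ be a closed class and $\beta\le1$. Suppose that some algorithm making $e^{o(n)}$ evaluations, with unlimited computation, guarantees $\beta$ on the instances $\varepsilon$-close to $\mathcal C$ whose matroid is a direct sum of uniform matroids. Then $A_\varepsilon$ guarantees $\beta-\varepsilon$ on all instances $\delta(\varepsilon)$-close to $\mathcal C$.*

The bound can be described without reference to algorithms. For $x\in[0,1]^N$ let $R(x)$ contain each $j$ independently with probability $x_j$. Let $F(x)=\mathbb E\,Z(R(x))$ be the multilinear extension of $Z$. A *test* is a pair of functions $g:[0,1]\to\mathbb R$ and $h:[0,1]\to[0,1]$ such that, for some constant $C\ge1$,

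$$|g(y)|\le C,\qquad y/C\le h(y)\le Cy,\qquad g(y)\ge0\ \text{ for } y\le 1/C .$$

Its *value* at $y\in[0,1]^N$ and $\Omega\subseteq N$ is

$$\sum_{j\in N}(1_\Omega(j)-y_j)\,g(y_j)\,\partial_jF(h(y)),$$

where $h$ is applied to each coordinate. A *rule* $\mathcal R$ is a finite list of tests, and $D_{\mathcal R}(y,\Omega)$ is the sum of their values. The rule *certifies* $\beta$ for $\mathcal C$ if

$$F(y)+D_{\mathcal R}(y,\Omega)\ge\beta Z(\Omega)\qquad\text{for all } Z\in\mathcal C,\ \Omega,\ y. \tag{1.5}$$

No matroid appears in (1.5). Let $\gamma(\mathcal C)$ be the supremum of the numbers $\beta\in[0,1]$ certified by some rule.

**Theorem 1.2.** *Let $\mathcal C$ be a closed class.*

(a) *If $\beta<\gamma(\mathcal C)$ and $\varepsilon$ is small enough, then $A_\varepsilon$ guarantees $\beta$ on all instances $\delta(\varepsilon)$-close to $\mathcal C$.*

(b) *If $\gamma(\mathcal C)<\beta\le 1$ and $\delta>0$, there is $c>0$ such that every algorithm guaranteeing $\beta$ on the instances $\delta$-close to $\mathcal C$ makes more than $e^{cn}$ evaluations for infinitely many $n$. This holds even for direct sums of uniform matroids.*

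Taking for $\mathcal C$ the smallest closed class containing $Z$ gives a parameter $\gamma(Z)$ of a single function. It is at least $1-\alpha/e$, and it plays the part of total curvature for all closed classes simultaneously.

The lower bound in (b) concerns functions close to $\mathcal C$, and some such allowance is necessary. A quadratic function, for example, is determined by $O(n^2)$ evaluations, so no exponential oracle bound holds inside that class. We do not know whether the restriction $|S|\le K/\delta$ can be removed from the definition of closeness. The constant hidden in $O_\varepsilon$ is enormous, but a known rule for a given class yields a simple algorithm directly.

Tight bounds are known for other particular classes and oracle models, see [2], [20]. We know of no earlier result covering all closed classes. The closest work is Vondrák's theorem [17], which turns symmetric instances into oracle lower bounds. Our worst-case families use his logarithmic cutoff and his indistinguishability argument, but they start from instances with no symmetry. Rules generalize the non-oblivious potential of Filmus and Ward [6] and its gradient form [18]. The plan of converting the failure of one algorithm into hardness for all algorithms follows Raghavendra's theorem on constraint satisfaction [13]. Grouping elements by the value of $y_j$ is suggested by calibration [7], [9]. Linear programming duality is used to design local objectives in [12], and robustness under perturbation of values is studied in [14].

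In Section 2 we turn a rule into an algorithm. In Section 3 we construct worst-case families when no rule exists, and prove the two theorems. In Section 4 we compute $\gamma$ for bounded curvature and for plant location. A smoothing lemma is proved in the Appendix.

## 2. The bound given by a rule

Call a continuous function on a box *diminishing* if it is nondecreasing and its increment along each coordinate, for any fixed positive step, is nonincreasing in the starting point. For smooth functions this means that all first partial derivatives are nonnegative and all second ones are nonpositive. Such functions are concave in nonnegative directions.

The function $F$ is diminishing [3] and $F(0)=0$. Consequently, for $C\ge1$,

$$x\cdot\nabla F(x)\le F(x),\qquad \nabla F(x)\cdot1_\Omega\ge Z(\Omega)-F(x),\tag{2.1}$$

$$F(x)\le CF(y)\ \text{ if } x\le Cy,\qquad F(x)\le CF(y)+Z(\Omega)\ \text{ if } x\le Cy+1_\Omega.\tag{2.2}$$

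The value of a test is $v\cdot\nabla F(h(y))$, where $v_j=(1_\Omega(j)-y_j)g(y_j)$. Separating the elements $j\in\Omega$ with $y_j\le1/C$ from the others, we can write

$$v=v^0+v^+-v^-,\qquad 0\le v^0\le C1_\Omega,\qquad 0\le v^\pm\le C^3h(y).\tag{2.3}$$

By (2.1) and (2.2),

$$v\cdot\nabla F(h(y))\ge-C^4F(y).\tag{2.4}$$

Let $P$ be the convex hull of the incidence vectors of independent sets. We use two known facts. Euclidean projection onto $P$ takes polynomial time, as a separable convex minimization over a polymatroid [8]. Also, any $y\in P$ can be rounded in polynomial time, without evaluating $Z$, to a random independent set of expected value at least $F(y)$ [3]. In particular $F\le Z^*$ on $P$.

We delete all loops, so that $Z_{\max}=\max_jZ(\{j\})\le Z^*$. We may assume $Z_{\max}>0$.

**Ascent Algorithm.** The input includes a rule $\mathcal R$ with tests $(g_r,h_r)$ and an accuracy $\varepsilon$. Choose $a\ge1$ with $\sum_r|g_r|\le a$, and put $I=\lceil(na/\varepsilon)^2\rceil$ and $y^1=0$.

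*Step $l$* $(l=1,\dots,I)$: For each $r$ draw a set $R_r$ distributed as $R(h_r(y^l))$, and put

$$w^l_j=\sum_r g_r(y^l_j)\,\varrho_j(R_r-\{j\}).$$

Let $y^{l+1}$ be the projection of $y^l+w^l/(aZ_{\max}\sqrt I)$ onto $P$.

*Output*: Choose $y$ uniformly among $y^1,\dots,y^I$ and round it.

**Lemma 2.1.** *For every $\Omega\in X$, the point $y$ satisfies $\mathbb E\,D_{\mathcal R}(y,\Omega)\le\varepsilon Z^*$.*

**Proof.** This is Zinkevich's argument [19]. Put $\kappa=1/(aZ_{\max}\sqrt I)$. Projection does not increase the distance to $1_\Omega$, so

$$2\kappa\, w^l\cdot(1_\Omega-y^l)\le\|y^l-1_\Omega\|^2-\|y^{l+1}-1_\Omega\|^2+n/I .$$

Summing gives $\sum_l w^l\cdot(1_\Omega-y^l)\le n/\kappa\le\varepsilon IZ^*$. Given $y^l$, the $l$th term has expectation $D_{\mathcal R}(y^l,\Omega)$. □

Functions with close values need not have close derivatives. A rule must therefore be modified before it is used near $\mathcal C$.

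**Lemma 2.2.** *For every rule $\mathcal R$ and $\varepsilon>0$ there are a rule $\mathcal R'$ and $\delta>0$ with the following property. Suppose that $\mathcal R$ certifies $\beta\in[0,1]$ for a closed class $\mathcal C$, that $(Z,X)$ is $\delta$-close to $\mathcal C$, and that $\Omega$ is optimal. Then*

$$F(y)+D_{\mathcal R'}(y,\Omega)\ge(\beta-\varepsilon)Z^*\qquad\text{for all } y\in P.$$

**Proof.** Scale so that $Z^*=1$. Let $C$ be a constant valid for all tests of $\mathcal R$. Implied constants depend only on $\mathcal R$. For a large integer $L$ put

$$\lambda=L^{-4},\qquad\delta=L^{-5},\qquad U=\{1-l/L^2: l=1,\dots,L\}.$$

The rule $\mathcal R'$ consists of the tests $(g_r/L,\,uh_r)$ for all $r$ and all $u\in U$, and of one further test with $g\equiv1/L$ and $h(y)=y/(2C)$.

Let $Z_0\in\mathcal C$ be close to $Z$, with extension $F_0$. We first compare values. If $x\le Cy+1_\Omega$, then $F(x)$ and $F_0(x)$ are $O(1)$ by (2.2). For $R=R(x)$,

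$$\mathbb E\,[\,|R|\,Z(R)]=\sum_jx_j\,\mathbb E\,Z(R\cup\{j\})\le(F(x)+1)\sum_jx_j=O(K),$$

and similarly for $Z_0$. Sets with $|R|>K/\delta$ therefore contribute $O(\delta)$ to each extension, so

$$|F(x)-F_0(x)|=O(\delta).\tag{2.5}$$

Put $\tilde F(x)=F_0(x+\lambda1_\Omega)$ and $G=\nabla F(y/(2C))\cdot1_\Omega$. If $y/(2C)\le x\le Cy$ and all $x_j\le1-\lambda$, then (2.5) and concavity give

$$|\tilde F(x)-F(x)|\le O(\delta)+\lambda G.\tag{2.6}$$

For $u\in U$, the function $\tilde F(ux)-\tilde F(0)$ is the extension of an average of minors of $Z_0$. Indeed, contract $j$ with probability $\lambda1_\Omega(j)$, keep it with probability $u$, and delete it otherwise. Apply (1.5) to this member of $\mathcal C$. Since $\beta\le1$, we obtain

$$\tilde F(uy)+u\sum_rv_r\cdot\nabla\tilde F(uh_r(y))\ \ge\ \beta\tilde F(u1_\Omega)\ \ge\ \beta-O(1/L),\tag{2.7}$$

where $v_r$ is the vector in (2.3) for the $r$th test.

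Next we compare derivatives. Fix a test and put $x=h(y)$. By concavity and (2.5),

$$v^0\cdot\nabla\tilde F(ux)\le\frac C\lambda\Big[F_0\big(ux+\tfrac\lambda Cv^0\big)-F_0(ux)\Big]\le v^0\cdot\nabla F(ux)+O(1/L).$$

For $v^\pm$ use the difference quotient between $ux-v^\pm/(C^3L^2)$ and $ux$. The first of these points is at least $(u-L^{-2})x$. Hence (2.6) gives

$$v^\pm\cdot\nabla\tilde F(ux)\le v^\pm\cdot\nabla F((u-L^{-2})x)+O(1/L+G/L^2).$$

The same inequality holds with $F$ and $\tilde F$ exchanged. All these derivatives in the directions $v^\pm$ are $O(1)$, by (2.3) and concavity along the ray through $x$. Shifting $u$ by $L^{-2}$, or dropping the factor $u$, thus changes their average over $U$ by $O(1/L)$. The factor $u$ may also be dropped from the nonnegative term in $v^0$.

Averaging (2.7) over $U$, and applying (2.6) to its first term, now gives

$$F(y)+\frac1L\sum_{u\in U}\sum_rv_r\cdot\nabla F(uh_r(y))\ge\beta-O(1/L+G/L^2).$$

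By (2.1) the further test has value at least $(G-2C)/L$. For large $L$ this absorbs the term in $G$, and the remaining error is below $\varepsilon$. □

**Theorem 2.3.** *For every rule $\mathcal R$ and $\varepsilon>0$ there are $\delta>0$ and an algorithm making $O(n^3)$ evaluations with the following property. Whenever $\mathcal R$ certifies $\beta\in[0,1]$ for a closed class $\mathcal C$, the algorithm guarantees $\beta-2\varepsilon$ on the instances $\delta$-close to $\mathcal C$.*

**Proof.** Run the Ascent Algorithm with $\mathcal R'$ and combine Lemmas 2.1 and 2.2. □

## 3. The bound $\gamma(\mathcal C)$ is tight

When no rule certifies $\beta$, duality gives a distribution of triples $(Z,\Omega,y)$ in which $y$ is poor but first derivatives fail to reveal $\Omega$. We use this distribution to hide an optimal set in a large instance.

Fix $0<\varepsilon<1$. Choose $\sigma\le\varepsilon^2/100$ with $1/\sigma$ a positive integer, and put $\theta_i=(1-\sigma)^i$ for $i\ge0$. Given $m\ge1$ and $B\ge2$, let $\theta=(\theta_1,\dots,\theta_m)$ and let $Q_B$ be the box of points

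$$p=(s,t,a,b)\in[0,1]\times[0,B]\times[0,1]^m\times[0,1]^m .$$

The ground set will have $m+1$ blocks. The variables $s,a_i$ will measure their hidden parts, and $t,b_i$ their other parts. Put

$$z_i=\theta_ia_i+(1-\theta_i)b_i,\qquad\Delta_0=\partial_s-\partial_t,\qquad\Delta_i=(1-\theta_i)\partial_{a_i}-\theta_i\partial_{b_i}\quad(1\le i\le m).$$

**Lemma 3.1.** *Given $\sigma,m,B$, there are numbers $\eta,\mu\in(0,1)$, a finite set $\Gamma$ of rational points of $(0,B]\times(0,1]^m$, and a random vector $\xi\in[0,\sigma\theta_m]^{2m+2}$ with the following property. Let $\Phi:Q_B\to[0,B+1/\theta_m]$ be a diminishing polynomial such that*

$$\Delta_0\Phi\le\eta,\qquad|\Delta_i\Phi|\le\eta\quad(1\le i\le m)\tag{3.1}$$

*at $(0,t,z,z)$ for all $(t,z)\in\Gamma$. Put $\hat\Phi(p)=\mathbb E\,\Phi((1-\sigma)p+\xi)$. Then*

(i) $\hat\Phi(0,1,\theta,\theta)\le\Phi(0,1,\theta,\theta)+\sigma$,

*and there is a diminishing function $\Psi$ on $Q_{B-1}$ such that*

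(ii) $|\Psi-\hat\Phi|\le\sigma$;

(iii) $\Psi(s,t,a,b)=\Psi(0,s+t,z,z)$ *whenever $s\le\mu$, $\max_i|a_i-b_i|\le\mu$ and $s+t\le B-1$.*

The proof is in the Appendix.

**Theorem 3.2.** *There is a finite set $\mathcal F_\varepsilon$ of rules such that, for every closed class $\mathcal C$ and every $\beta\in[0,1-\varepsilon]$, at least one of the following holds.*

(a) *Some rule of $\mathcal F_\varepsilon$ certifies $\beta$ for $\mathcal C$.*

(b) *For some $c>0$ and infinitely many $n$, there is a family of $n$-element instances $\varepsilon$-close to $\mathcal C$ on which no algorithm making at most $e^{cn}$ evaluations guarantees $\beta+\varepsilon$. These instances share one matroid, a direct sum of uniform matroids.*

**Proof.** *Step 1: The rules.* To each $m$ associate

$$T=(m+1)/\sigma,\qquad M=T+2+1/\theta_m,\qquad B=2+MT/\sigma,$$

and the data $\eta,\mu,\Gamma,\xi$ of Lemma 3.1. Then choose an integer $W\ge2B/\mu$ and an integer $m'>m$ with $W\theta_{m'}\le\sigma$.

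A number $y\in[0,1]$ has *level* $i$, where $1\le i\le m$, if $\theta_i<y\le\theta_{i-1}$. It is *intermediate* if $\theta_{m'}<y\le\theta_m$, and *small* if $y\le\theta_{m'}$. For $(t,z)\in\Gamma$ define

$$h(y)=\begin{cases}z_i& y\text{ of level } i,\\ y& y\text{ intermediate},\\ ty& y\text{ small}.\end{cases}$$

Pair $h$ with each of the functions

$$g(y)=1[y\text{ is small}],\qquad g(y)=\pm\frac{\theta_i}{y}\,1[y\text{ has level }i]\quad(1\le i\le m).\tag{3.2}$$

These pairs are tests. Form them for each of $m=m_1,\dots,m_{1/\sigma}$, where $m_1=1$ and $m_{l+1}=m_l'$. Let $D_1,\dots,D_J$ be the values of all the resulting tests, $C$ a common integer constant for them, and $\eta_0$ the least of the numbers $\eta$.

Put $\Lambda=\lceil2/\eta_0\rceil$. The set $\mathcal F_\varepsilon$ consists of the rules with value $\sum_r\pi_rD_r$, where each $\pi_r\in[0,\Lambda]$ is a multiple of $\sigma/(JC^4)$.

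*Step 2: Duality.* Suppose that (a) fails. Given $\pi\in[0,\Lambda]^J$, round it up to a rule of $\mathcal F_\varepsilon$ and take a triple $(Z,\Omega,y)$ violating (1.5) for that rule. By (2.4), $F(y)+Z(\Omega)>0$, and we scale $Z$ to make this sum $1$. Again by (2.4),

$$F(y)-\beta Z(\Omega)+\sum_r\pi_rD_r\le\sigma.$$

The minimax equality holds for a continuous biaffine function on two convex sets, one of which is compact [15]. Hence some finitely supported distribution of scaled triples satisfies

$$\mathbb E\,[F(y)-\beta Z(\Omega)]+\Lambda\sum_r\max(0,\mathbb E\,D_r)\le2\sigma .$$

Writing $f=\mathbb E\,F(y)$ and $f^*=\mathbb E\,Z(\Omega)$, we get

$$f+f^*=1,\qquad f\le\beta f^*+2\sigma,\qquad\mathbb E\,D_r\le\eta_0\ \text{ for all } r.\tag{3.3}$$

Let $N_l$ be the set of $j$ such that $y_j$ is intermediate for $m_l$. These sets are disjoint, so submodularity gives $\sum_l[Z(\Omega)-Z(\Omega-N_l)]\le Z(\Omega)$. Thus for some $l$,

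$$\mathbb E\,Z(\Omega-N_l)\ge(1-\sigma)f^*.\tag{3.4}$$

From now on $m=m_l$.

*Step 3: A function of $2m+2$ variables.* For a triple and $p\in Q_W$ define $x(p)\in[0,1]^N$ by

$$x_j(p)=\begin{cases}q_ja_i+(1-q_j)b_i& y_j\text{ of level }i,\ \text{where } q_j=\theta_i1_\Omega(j)/y_j,\\ y_j& y_j\text{ intermediate},\\ (1-\sigma)s\,1_\Omega(j)+ty_j& y_j\text{ small}.\end{cases}$$

Put $\Phi(p)=\mathbb E\,F(x(p))$. The substitution is affine with nonnegative coefficients, so $\Phi$ is a diminishing polynomial. By (2.2) and (3.3), $0\le\Phi\le t+1/\theta_m$.

At $p=(0,t,z,z)$ with $(t,z)\in\Gamma$ we have $x(p)=h(y)$, and

$$\Delta_i\Phi=\mathbb E\sum_{y_j\text{ of level }i}(q_j-\theta_i)\,\partial_jF(h(y)),$$

$$\Delta_0\Phi\le\mathbb E\sum_{y_j\text{ small}}(1_\Omega(j)-y_j)\,\partial_jF(h(y)).$$

Since $q_j-\theta_i=(\theta_i/y_j)(1_\Omega(j)-y_j)$, the right-hand sides are expected values of the tests (3.2). So (3.1) holds, and Lemma 3.1 supplies $\hat\Phi$ and $\Psi$.

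We have $x(0,1,\theta,\theta)\le y$. Also $q_j\ge1-\sigma$ whenever $j\in\Omega$ and $q_j$ is defined. By (i), (2.2) and (3.4),

$$\hat\Phi(0,1,\theta,\theta)\le f+\sigma,\qquad\hat\Phi(1,0,\mathbf 1,\mathbf 0)\ge(1-\sigma)^3f^*\ge f^*-3\sigma.\tag{3.5}$$

*Step 4: The instances.* Take a large integer $k$ such that every $k/\theta_i$ is an integer. Let $V$ be the disjoint union of blocks $V_0,\dots,V_m$, with $|V_0|=(W+1)k$ and $|V_i|=k/\theta_i$ for $i\ge1$. A set is independent if it has at most $k$ elements in each block. The rank is $K=(m+1)k$, and $|V|$ is proportional to $k$.

Choose $k$-element sets $H_i\subset V_i$ uniformly and independently. For $S\subseteq V$ let $p(S)$ have coordinates

$$s=\frac{|S\cap H_0|}k,\quad t=\frac{|S\cap(V_0-H_0)|}k,\quad a_i=\frac{|S\cap H_i|}k,\quad b_i=\frac{|S\cap(V_i-H_i)|}{|V_i-H_i|}.$$

The numbers $s+t=|S\cap V_0|/k$ and $z_i=|S\cap V_i|/|V_i|$ do not depend on the sets $H_i$. Define

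$$Z'(S)=\min\Big\{M,\ \Psi\big(s,\min(t,B-1),a,b\big)-\Psi(0)+\frac\sigma T(s+t)\Big\}.$$

Since $\Psi$ is diminishing, $Z'$ is nondecreasing and submodular, and $Z'(\emptyset)=0$. If $s+t\ge B-1$, then $Z'(S)=M$.

If $|S|\le K/\sigma$, then $s+t\le T$. The second term of the minimum is then at most $T+1+1/\theta_m+3\sigma<M$. By (ii),

$$-2\sigma\le Z'(S)-\big[\hat\Phi(p(S))-\hat\Phi(0)\big]\le3\sigma.\tag{3.6}$$

Let $Z^*$ now denote the optimum value for $Z'$. It is the same for all choices of the $H_i$. The set $\bigcup_iH_i$ is independent, so (3.5) and (3.6) give

$$Z^*\ge f^*-\hat\Phi(0)-5\sigma.\tag{3.7}$$

By (3.5), $\hat\Phi(0)\le f+\sigma$. By (3.3), $f^*\ge1/3$ and $f^*-f\ge\varepsilon/3-2\sigma$. Hence

$$Z^*\ge\varepsilon/3-8\sigma\ge\varepsilon/4.\tag{3.8}$$

*Step 5: The instances are close to $\mathcal C$.* Fix the sets $H_i$, a triple and a value of $\xi$. Then

$$x_j\big((1-\sigma)p(S)+\xi\big)=c_j+\sum_{v\in S}c_{jv},$$

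where the coefficients are nonnegative, $c_j+\sum_{v\in V}c_{jv}\le1$, and $c_{jv}\le1/(\sigma k)$.

Independently for each $j$, put $j$ in a set $A$ with probability $c_j$, set $\iota(j)=v$ with probability $c_{jv}$, and otherwise delete $j$. Averaging over these choices, the triple and $\xi$ gives

$$\mathbb E\,[Z(A\cup\iota^{-1}(S))-Z(A)]=\hat\Phi(p(S))-\hat\Phi(0).$$

There are finitely many triples, fixed before $k$, so $\iota$ is injective with probability $1-O(1/k)$. Replace the other outcomes by the zero function. The average becomes a member of $\mathcal C$, and it changes by $O(1/k)$ uniformly in $S$.

For large $k$, (3.6) and (3.8) show that this member differs from $Z'$ by at most $4\sigma\le\varepsilon Z^*$ on sets of size at most $K/\sigma$. Thus every instance is $\varepsilon$-close to $\mathcal C$.

*Step 6: The hidden sets cannot be found.* Define $\bar Z(S)$ by the formula for $Z'(S)$, with $(s,t,a,b)$ replaced by $(0,s+t,z,z)$. This function does not depend on the $H_i$.

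Fix $S$. If $s+t\ge B-1$, then $Z'(S)=\bar Z(S)=M$. Otherwise

$$\mathbb E\,s=\frac{s+t}{W+1}\le\frac\mu2,\qquad\mathbb E\,a_i=z_i,\qquad a_i-b_i=\frac{a_i-z_i}{1-\theta_i}.$$

By Hoeffding's inequality [10], the mean of $k$ numbers in $[0,1]$ sampled without replacement deviates from its expectation by more than $u$ with probability at most $2e^{-2ku^2}$. So (iii) gives $Z'(S)=\bar Z(S)$ except with probability at most $e^{-c_1k}$, for some $c_1>0$ and all large $k$.

Run a deterministic algorithm with at most $e^{c_1k/2}$ evaluations on $\bar Z$. With probability $1-o(1)$, the functions $Z'$ and $\bar Z$ agree on all its queries and on its output $S$. It then returns the same independent set $S$ on $Z'$. By (ii), (3.5), (3.3), (3.7) and (3.8),

$$\bar Z(S)\le f-\hat\Phi(0)+4\sigma\le\beta\big(f^*-\hat\Phi(0)\big)+6\sigma\le\beta Z^*+11\sigma\le(\beta+\varepsilon/2)Z^* .$$

For large $k$ its expected value over the choice of the $H_i$ is therefore below $(\beta+\varepsilon)Z^*$. Conditioning on the random choices of the algorithm extends this to randomized algorithms. This proves (b). □

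**Proof of Theorem 1.1.** For each rule of $\mathcal F_{\varepsilon/3}$, the algorithm $A_\varepsilon$ runs the algorithm of Theorem 2.3 with accuracy $\varepsilon/3$. It returns the best set found. The tests involved are piecewise rational functions and their number depends only on $\varepsilon$, so the time is polynomial. Let $\delta(\varepsilon)$ be the least of the corresponding values of $\delta$.

We may assume $\beta\ge\varepsilon$. Apply Theorem 3.2 with $\varepsilon/3$ and $\beta-\varepsilon/3$. The hypothesis excludes (b), so some rule of $\mathcal F_{\varepsilon/3}$ certifies $\beta-\varepsilon/3$. Theorem 2.3 gives the guarantee $\beta-\varepsilon$. □

**Proof of Theorem 1.2.** If $\beta<\gamma(\mathcal C)$, Theorem 2.3 gives an algorithm with $O(n^3)$ evaluations which guarantees some $\beta'\in(\beta,1]$ on the instances $\delta$-close to $\mathcal C$, for some $\delta>0$. Theorem 1.1 with $\varepsilon\le\min(\delta,\beta'-\beta)$ proves (a).

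For (b), choose $\varepsilon\le\delta$ with $\beta-\varepsilon>\gamma(\mathcal C)$ and apply Theorem 3.2 to $\beta-\varepsilon$. Its first alternative is excluded by the definition of $\gamma(\mathcal C)$. □

## 4. The bounds $1-\alpha/e$ and $1-\alpha(1-1/d)^d$

By Theorem 1.2, both algorithms and lower bounds can be obtained by examining (1.5).

**Lemma 4.1.** *Let $Z\in\mathcal C$, and let $\Omega$ be a random set with $\mathbb E\,1_\Omega=y$ and $\mathbb E\,Z(\Omega)>0$. Then $\gamma(\mathcal C)\le F(y)/\mathbb E\,Z(\Omega)$.*

**Proof.** Take expectations in (1.5). Every test has expected value $0$. □

Take $Z(S)=\alpha\min(1,|S|)+(1-\alpha)|S|$ on $d\ge2$ elements, and let $\Omega$ be a uniformly random singleton. This function has total curvature $\alpha$. Every closed class containing it satisfies

$$\gamma(\mathcal C)\le1-\alpha(1-1/d)^d.\tag{4.1}$$

**Corollary 4.2.** *The class of functions of total curvature at most $\alpha$ has $\gamma=1-\alpha/e$.*

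**Proof.** The upper bound follows from (4.1) as $d\to\infty$.

For the lower bound put $w_j=Z(\{j\})$ and $G(t)=F(ty)$. Let $D_t$ be the value of the test $g\equiv1$, $h(y)=ty$. The function $Z(S)-(1-\alpha)\sum_{j\in S}w_j$ is nondecreasing and submodular. Applying (2.1) to it gives

$$D_t\ge Z(\Omega)-G(t)-G'(t)+(1-\alpha)\,t\,(w\cdot y).$$

In particular $D_t\ge Z(\Omega)-(1+t)(w\cdot y)$.

For $r=1,\dots,L$ put $t_r=r/L$ and $\pi_r=(1+1/L)^{r-L-1}/L$, and let $t_0=0$. Concavity gives $G'(t_r)\le L(G(t_r)-G(t_{r-1}))$. The resulting sum telescopes, so

$$\sum_r\pi_r\big(G(t_r)+G'(t_r)\big)\le G(1)=F(y).$$

With $\pi_0=(1-\alpha)\sum_r\pi_rt_r/(1+t_1)$, the terms in $w\cdot y$ cancel and

$$F(y)+\pi_0D_{t_1}+\sum_{r=1}^L\pi_rD_{t_r}\ge\Big(\pi_0+\sum_{r=1}^L\pi_r\Big)Z(\Omega).$$

As $L\to\infty$ the coefficient tends to $(1-\alpha)/e+1-1/e$. □

Thus $A_\varepsilon$ approaches the bound of [16], and does so also for functions which are only close to having curvature $\alpha$.

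**Corollary 4.3.** *Every closed class has $\gamma\ge1-1/e$. It has $\gamma=1$ if and only if all its members are additive, that is, only in the case covered by the Rado–Edmonds theorem.*

**Proof.** Corollary 4.2 with $\alpha=1$ and $\alpha=0$ gives the first assertion and the 'if' part. A nonadditive function has a minor on two elements with $Z(\{1,2\})<Z(\{1\})+Z(\{2\})$. Lemma 4.1 with a uniformly random singleton then gives $\gamma<1$. □

Now consider the plant location functions $Z(S)=\sum_i\max_{j\in S}c_{ij}$, where $c_{ij}\ge0$ and each customer $i$ has $c_{ij}>0$ for at most $d$ sites. These are exactly the nonnegative combinations of the functions $\min(1,|S\cap A|)$ with $|A|\le d$. When the sets $A$ are given explicitly, the factor $1-(1-1/d)^d$ goes back to Ageev and Sviridenko [1]. Here only values of $Z$ are available.

**Corollary 4.4.** *Let $d\ge2$. The plant location functions with at most $d$ sites per customer and total curvature at most $\alpha$ form a closed class with $\gamma=1-\alpha(1-1/d)^d$.*

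**Proof.** Both conditions are preserved by minors and nonnegative combinations, and (4.1) gives the upper bound.

Put $G(Y)=1-(1-Y/d)^d$ and $q=G'(1)=(1-1/d)^{d-1}\le\frac12$. We claim that for $0\le Y\le d$,

$$G(Y)\ge Yq^Y,\qquad G(Y)-G(1)\ge(Y-1)q^Y.\tag{4.2}$$

The first inequality follows from $G(Y)\ge1-e^{-Y}\ge Ye^{-Y/2}$. For the second, use $G'(1+v)=q\,(1-v/(d-1))^{d-1}$. If $0\le v\le1$, this gives

$$G(1)-G(1-v)\le q(e^v-1)\le qv2^v\le vq^{1-v},$$

$$G(1+v)-G(1)\ge qv(1-v/2)\ge qv2^{-v}\ge vq^{1+v}.$$

If $1<v\le d-1$, then $q\le4/9$ and $vq^v<\frac12$, while $G(1+v)-G(1)\ge q/2$. This proves (4.2).

Take the test $g(y)=q^y$, $h(y)=1-q^y$. For the function $\min(1,|S\cap A|)$, put $Y=\sum_{j\in A}y_j$. Then $F(y)\ge G(Y)$, and the test has value $q^Y(|\Omega\cap A|-Y)$. By (4.2) and linearity, this test certifies $G(1)$ for all the plant location functions with at most $d$ sites per customer.

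If $Z$ also has curvature at most $\alpha$, write $Z=Z_1+\ell$, where $\ell$ is additive with weights $\ell_j=(1-\alpha)w_j$ and $w_j=Z(\{j\})$. The coefficient of $A=\{j\}$ in $Z$ is $\varrho_j(N-\{j\})\ge\ell_j$, so $Z_1$ is again such a plant location function. Also $Z_1(\Omega)\le\alpha Z(\Omega)$.

Add the test $g(y)=(1-\alpha)(1-q^y)$, $h(y)=ty$, for small $t>0$. We have $(1-dt)w_j\le\partial_jF(ty)\le w_j$ and $\sum_{j\in\Omega}w_j\le dZ(\Omega)$. Its value is therefore at least

$$\sum_j(1_\Omega(j)-y_j)(1-q^{y_j})\ell_j-d^2tZ(\Omega).$$

The first test, applied to $\ell$, contributes $\sum_j(1_\Omega(j)-y_j)q^{y_j}\ell_j$. For the rule $\mathcal R$ consisting of both tests,

$$F(y)+D_{\mathcal R}(y,\Omega)\ge G(1)Z_1(\Omega)+\ell(\Omega)-d^2tZ(\Omega)\ge\big[1-\alpha(1-1/d)^d-d^2t\big]Z(\Omega).$$

Let $t\to0$. □

## Appendix. Proof of Lemma 3.1

We choose small positive numbers $\nu$, $\eta$ and $\mu$, in this order and independently of $\Phi$. Constants in $O(\cdot)$ depend only on $\sigma,m,B$. Constants in $O'(\cdot)$ may also depend on $\nu$ and $\eta$. The *diagonal* is the set where $s=0$ and $a=b$.

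*Step 1: Bounds on the derivatives.* Put $\tau=\sigma\theta_m/5$ and $\mathbf e=(0,1,\dots,1)$. Take $\eta$ with $\tau/\eta$ an integer. Let $\Gamma$ consist of the points of $[\tau,B]\times[\tau,1]^m$ whose coordinates are multiples of $\eta$.

At points $p\ge\tau\mathbf e$ all first partial derivatives of $\Phi$ are $O(1)$. For the variables other than $s$ this follows from concavity and the bound on $\Phi$. For $s$, (3.1) gives

$$\partial_s\Phi(p)\le\partial_s\Phi(\tau\mathbf e)\le\partial_t\Phi(\tau\mathbf e)+\eta .$$

Let $\omega$ be uniform on $[2\tau,3\tau]$, and put $\Phi_1(p)=\mathbb E\,\Phi(p+\omega\mathbf e)$ for $p\in(1-\sigma)Q_B+[0,\tau]^{2m+2}$. For each variable $u$,

$$\sum_{v\ne s}\partial_v\partial_u\Phi_1(p)=\frac{\partial_u\Phi(p+3\tau\mathbf e)-\partial_u\Phi(p+2\tau\mathbf e)}\tau=O(1).$$

The terms on the left are all nonpositive. Hence every second partial derivative of $\Phi_1$, except possibly $\partial_s^2\Phi_1$, is $O(1)$.

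Each of $\Delta_0\Phi$ and $\pm\Delta_i\Phi$ has the form $E_1-E_2$, where $E_1,E_2$ are nonnegative, nonincreasing, and $O(1)$ above $\tau\mathbf e$. Round a diagonal point $p\ge2\tau\mathbf e$ down to the grid and apply (3.1) there. This gives

$$E_1(p)-E_2(p)\le\eta+E_2(p-\eta\mathbf e)-E_2(p).$$

Averaged over a segment of length $\tau$ in the direction $\mathbf e$, the last difference is $O(\eta)$. So $\Delta_0\Phi_1\le O(\eta)$ and $\Delta_i\Phi_1=O(\eta)$ on the diagonal.

Let $\zeta$ be independent of $\omega$, with a fixed smooth density supported in $[0,\eta]^{2m+2}$. Put $\xi=\omega\mathbf e+\zeta$, so that $\hat\Phi(p)=\mathbb E\,\Phi_1((1-\sigma)p+\zeta)$. The shift by $\zeta$ does not increase $\partial_s\Phi_1$, and it changes the other first derivatives by $O(\eta)$. Therefore

$$\Delta_0\hat\Phi\le O(\eta),\qquad\Delta_i\hat\Phi=O(\eta)\qquad\text{on the diagonal}.\tag{A.1}$$

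The function $\hat\Phi$ is diminishing, and its second derivatives other than $\partial_s^2\hat\Phi$ are $O(1)$. Since it is a convolution with a smooth density, all its derivatives of order at most three are $O'(1)$.

Finally, $(1-\sigma)(0,1,\theta,\theta)+\xi\le(\eta,1,\theta,\theta)$. The bound on $\partial_s\Phi$ gives (i) for small $\eta$.

*Step 2: Removing the dependence on $a-b$ near the diagonal.* This step adapts the cutoff of [17]. Put

$$\bar p=(s,t,z,z),\qquad\bar\Phi(p)=\hat\Phi(\bar p),\qquad H=\hat\Phi-\bar\Phi,\qquad r=\big(s^2+\|a-b\|^2\big)^{1/2}.$$

The function $\bar\Phi$ is diminishing. Its gradient at $p$ differs from $\nabla\hat\Phi(\bar p)$ only by $-\Delta_i\hat\Phi(\bar p)$ in coordinate $a_i$ and by $+\Delta_i\hat\Phi(\bar p)$ in coordinate $b_i$. These terms are $O(\eta+s)$, by (A.1) and the bounds on mixed derivatives.

Since $p$ and $\bar p$ have the same coordinate $s$, we also have $\nabla\hat\Phi(p)-\nabla\hat\Phi(\bar p)=O(r)$. As $H(\bar p)=0$, it follows that

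$$\nabla H=O(r+\eta),\qquad H=O(r(r+\eta)).\tag{A.2}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\varphi=\chi(\nu\ln r)$, with $\varphi=1$ at $r=0$. Then $\varphi=1$ for $r\le r_0=e^{-2/\nu}$, and $\varphi=0$ for $r\ge e^{-1/\nu}$. Moreover $\nabla\varphi=O(\nu/r)$ and $\nabla^2\varphi=O(\nu/r^2)$.

Take $\eta\le r_0$, and small enough that $\Delta_0\hat\Phi\le\nu$ on the diagonal. Define $\Phi_2=\varphi\bar\Phi+(1-\varphi)\hat\Phi$. Then

$$\nabla\Phi_2=\varphi\nabla\bar\Phi+(1-\varphi)\nabla\hat\Phi-H\nabla\varphi,$$

$$\nabla^2\Phi_2=\varphi\nabla^2\bar\Phi+(1-\varphi)\nabla^2\hat\Phi-\nabla\varphi\,\nabla H^{\mathsf T}-\nabla H\,\nabla\varphi^{\mathsf T}-H\nabla^2\varphi .$$

The derivatives of $\varphi$ vanish unless $r\ge r_0\ge\eta$. By (A.2), the first partial derivatives of $\Phi_2$ are therefore at least $-O(\nu)$ and the second ones are at most $O(\nu)$. Also $\Phi_2-\hat\Phi=O(\nu)$, and the derivatives of $\Phi_2$ of order at most three are $O'(1)$.

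*Step 3: Merging $s$ with $t$.* Write $w=(t,a,b)$ and $A(w)=\Delta_0\Phi_2(0,w)$. If $\|a-b\|<r_0$, then $A(w)\le\nu$.

Choose a smooth function $\psi$ vanishing on $(-\infty,\nu]$, with $0\le\psi'\le1$ everywhere and $\psi'=1$ on $[2\nu,\infty)$. Then $\psi(u)\ge u-2\nu$ for all $u$. With $s'=\min(s,\mu)$, define on $Q_{B-1}$

$$\Phi_3(s,w)=\Phi_2(s-s',t+s',a,b)+s'\psi(A(w))+3\nu(t+s').$$

This function is continuous, and it is smooth on each of the slabs $s\le\mu$ and $s\ge\mu$.

On each slab its first derivatives are at least $-O(\nu)-O'(\mu)$, and its second derivatives are at most $O(\nu)+O'(\mu)$. This is immediate from Step 2, except for $\partial_u\partial_s\Phi_3$ on the slab $s\le\mu$, where $u$ is a coordinate of $w$. There, with $\psi'$ evaluated at $A(w)$,

$$\partial_u\partial_s\Phi_3=(1-\psi')\,\partial_u\partial_t\Phi_2(0,w)+\psi'\,\partial_u\partial_s\Phi_2(0,w)+O'(\mu),$$

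and the bound follows from $0\le\psi'\le1$.

Across $s=\mu$ the derivatives in $w$ are continuous. The derivative in $s$ drops by

$$\psi(A(w))+3\nu-A(t+\mu,a,b)\ge\nu-O'(\mu).$$

Choose $\mu<r_0/\sqrt m$ so small that all terms $O'(\mu)$ are at most $\nu$. The drop is then nonnegative, and $\Phi_3-\hat\Phi=O(\nu)$. If $s\le\mu$ and all $|a_i-b_i|\le\mu$, then $\psi(A(w))=0$ and

$$\Phi_3(s,t,a,b)=\hat\Phi(0,s+t,z,z)+3\nu(s+t).\tag{A.3}$$

*Step 4: Restoring the signs.* Let $\Phi_4=1-\exp(-s-t-\sum_iz_i)$. On $Q_B$ its first derivatives are at least $c_0$ and its second derivatives are at most $-c_0$, for some $c_0>0$ depending only on $\sigma,m,B$.

Hence, for a constant $c_2$ depending only on $\sigma,m,B$, the function $\Psi=\Phi_3+c_2\nu\Phi_4$ has nonnegative first derivatives and nonpositive second derivatives on both slabs. Its derivative in $s$ does not rise across $s=\mu$, so $\Psi$ is diminishing.

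Since $\Phi_4$ depends only on $s+t$ and $z$, (A.3) gives (iii). Finally $\Psi-\hat\Phi=O(\nu)$, which gives (ii) for small $\nu$. □

## References

[1] A.A. Ageev and M.I. Sviridenko, Pipage rounding: a new method of constructing algorithms with proven performance guarantee, J. Combin. Optim. 8 (2004) 307–328.

[2] S. Barman, O. Fawzi and P. Fermé, Tight approximation guarantees for concave coverage problems, Proc. STACS (2021).

[3] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, Maximizing a monotone submodular function subject to a matroid constraint, SIAM J. Comput. 40 (2011) 1740–1766.

[4] M. Conforti and G. Cornuéjols, Submodular set functions, matroids and the greedy algorithm: tight worst-case bounds and some generalizations of the Rado–Edmonds theorem, Discrete Appl. Math. 7 (1984) 251–274.

[5] J. Edmonds, Matroids and the greedy algorithm, Math. Programming 1 (1971) 127–136.

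[6] Y. Filmus and J. Ward, Monotone submodular maximization over a matroid via non-oblivious local search, SIAM J. Comput. 43 (2014) 514–542.

[7] D.P. Foster and R.V. Vohra, Asymptotic calibration, Biometrika 85 (1998) 379–390.

[8] S. Fujishige, Submodular Functions and Optimization, 2nd ed. (Elsevier, Amsterdam, 2005).

[9] Ú. Hébert-Johnson, M.P. Kim, O. Reingold and G.N. Rothblum, Multicalibration: calibration for the (computationally-identifiable) masses, Proc. ICML (2018).

[10] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13–30.

[11] G.L. Nemhauser and L.A. Wolsey, Best algorithms for approximating the maximum of a submodular set function, Math. Oper. Res. 3 (1978) 177–188.

[12] D. Paccagnan, R. Chandan and J.R. Marden, Utility design for distributed resource allocation, Part I: characterizing and optimizing the exact price of anarchy, IEEE Trans. Automat. Control 65 (2020).

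[13] P. Raghavendra, Optimal algorithms and inapproximability results for every CSP?, Proc. STOC (2008) 245–254.

[14] T. Roughgarden, I. Talgam-Cohen and J. Vondrák, When are welfare guarantees robust?, Proc. APPROX/RANDOM (2017).

[15] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[16] M. Sviridenko, J. Vondrák and J. Ward, Optimal approximation for submodular and supermodular optimization with bounded curvature, Math. Oper. Res. 42 (2017) 1197–1218.

[17] J. Vondrák, Symmetry and approximability of submodular maximization problems, SIAM J. Comput. 42 (2013) 265–304.

[18] Q. Zhang, Z. Deng, Z. Chen, H. Hu and Y. Yang, Stochastic continuous submodular maximization: boosting via non-oblivious function, Proc. ICML (2022).

[19] M. Zinkevich, Online convex programming and generalized infinitesimal gradient ascent, Proc. ICML (2003) 928–936.

[20] The origin matters: optimal approximation for monotone submodular maximization with feasible queries, preprint, arXiv:2612.41940.
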